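\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\I}{\mathrm I}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title[Rightmost eigenvalue and convex hull of the spectrum]{Sharp rates for the rightmost eigenvalue and the law of the convex hull of the spectrum of truncated unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the $n\times n$ corner of a Haar unitary matrix of size $n+q$. Ma and Meng recently found the limit laws of its rightmost eigenvalue. We strengthen their theorem in three ways, each uniform in $q\ge1$. First, under their normalization, the Kolmogorov distance to their Weibull-type law has exact order $n^{-1/(2q+1)}/\min\{q,\log n\}$, and the distance to the Gumbel law has exact order $1/\min\{q,\log n\}$. Second, the probability that the spectrum lies in a given closed convex set obeys a Poisson formula, whose worst-case error is polynomially small and is determined up to constants. Third, we treat all directions jointly. For $q\ge2$, the convex hull of the spectrum is polynomially close in total variation to the convex hull of $n$ independent points with the same one-point density. For $q=1$, this distance stays bounded away from zero.
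\end{abstract}
\maketitle

\textbf{Keywords}: Truncated unitary matrices; rightmost eigenvalue; rate of convergence; random polygons; determinantal point processes; relative entropy.

\textbf{Mathematics Subject Classification (2020):} 60B20, 60D05, 60G55, 60G70.

\section{Introduction}

A corner of a Haar unitary matrix is one of the basic solvable models of a random contraction. Let $n,q\ge1$ be integers, put $m=n+q$, and write $Z_1,\dots,Z_n$ for the eigenvalues of the $n\times n$ corner of a Haar element of $U(m)$. \.Zyczkowski and Sommers \cite{ZS} showed that their joint density on the unit disk $\DD$ is
\begin{equation}\label{den}
\frac1{n!}\bigl|\det\bigl(\Phi(z_1),\dots,\Phi(z_n)\bigr)\bigr|^2,
\end{equation}
where $\Phi=(\phi_0,\dots,\phi_{n-1})^{\mathsf T}$ collects the orthonormal functions
\[
\phi_j(z)=\sqrt{\frac q\pi\binom{q+j}{j}}\,(1-|z|^2)^{(q-1)/2}z^j .
\]
Thus the spectrum is determinantal with kernel $K(z,w)=\Phi(z)^*\Phi(w)$. Its mean measure is $\mu(dz)=\rho(z)\mathbf 1_\DD(z)\,d^2z$, where $\rho(z)=K(z,z)$.

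The limit laws of the spectral radius are due to Jiang and Qi \cite{JQ}, Gui and Qi \cite{GQ}, and Miao and Qi \cite{MQ}; its rate of convergence is studied in \cite{MMrad}. The statistic $R_n=\max_i\Re Z_i$ is harder, since it is not a function of the moduli. For the Ginibre ensemble, Bender \cite{Bender} and Cipolloni, Erd\H os, Schr\"oder and Xu \cite{CESX} obtained its Gumbel limit and Poisson statistics near the rightmost point. Exact Berry--Esseen asymptotics are known for a class of radial potentials that do not depend on $n$ \cite{MMgas}.

For truncations, the limit laws of $R_n$ were found by Ma and Meng \cite{MM}. Set
\begin{gather*}
F(\lambda)=\frac{mq}{n}(\lambda-1-\log\lambda)-\frac12\log\lambda+\frac52\log(1-\lambda),\\
c_{n,q}=\frac{n^{3/2}q^{q+1/2}}{2m(q+1)\sqrt\pi\,\Gamma(q+3/2)e^q}.
\end{gather*}
The function $F$ is a decreasing bijection from $(0,1)$ to $\mathbb R$. Their normalization is
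\[
\lambda_n=F^{-1}(\log c_{n,q}),\qquad t_n=\sqrt{1-\frac{q\lambda_n}m},\qquad
X_n=\frac{2m(1-\lambda_n)}{t_n\lambda_n}(R_n-t_n).
\]
They proved that $X_n$ converges to the Gumbel law if $q\to\infty$, and that for fixed $q$ it converges to the law with distribution function
\[
G_q(x)=e^{-W_q(x)},\qquad W_q(x)=(1-x/q)_+^{q+1/2}.
\]
Upper bounds for the error at a fixed $x$ are given in \cite[Remark 1.2]{MM}.

In this paper we find the exact order of the uniform error, and then pass from one direction to all directions at once. Put
\[
s_n=\frac{mn}q,\qquad \ell_n=\min\{q,\log n\},\qquad \vartheta_n=n^{-1/(2q+1)},
\]
and define three rates
\[
r_1=\frac{\vartheta_n}{\ell_n},\qquad
r_2=\frac{\ell_n^{3/4}}{\vartheta_n^{1/2}s_n^{1/4}},\qquad
r_3=\frac{r_2}{r_1}.
\]
Their orders in the two main ranges are as follows.
\[
\begin{array}{c|ccc}
 & r_1&r_2&r_3\\ \hline
q\text{ fixed}& n^{-1/(2q+1)}&n^{-q/(2q+1)}&n^{-(q-1)/(2q+1)}\\
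q\ge\log n&(\log n)^{-1}&s_n^{-1/4}(\log n)^{3/4}&s_n^{-1/4}(\log n)^{7/4}
\end{array}
\]
We always have $n\le s_n\le2n^2$. For $3\le q<\log n$ we have $\vartheta_n\ge n^{-1/7}$ and $s_n\ge n^2/\log n$. Together with the table, this gives
\begin{equation}\label{rates}
\begin{gathered}
n^{-1/3}\lesssim r_1\le1,\qquad n^{-1/2}\lesssim r_2\lesssim n^{-1/4}(\log n)^{3/4},\qquad r_2\lesssim r_1,\\
r_3\asymp1\ \text{ if }q=1,\qquad r_3\lesssim n^{-1/5}\ \text{ if }q\ge2 .
\end{gathered}
\end{equation}
The three theorems below hold for all $n\ge n_0$ and all $q\ge1$. The number $n_0$ and all implied constants are absolute.

\begin{thm}\label{T1}
We have
\[
\sup_{x\in\mathbb R}\bigl|\PP(X_n\le x)-G_q(x)\bigr|\asymp r_1,
\qquad
\sup_{x\in\mathbb R}\bigl|\PP(X_n\le x)-e^{-e^{-x}}\bigr|\asymp\frac1{\ell_n}.
\]
\end{thm}

Let $\cP_n=\conv\{Z_1,\dots,Z_n\}$. This polygon carries the same information as the process $\theta\mapsto\max_i\Re(e^{-\mathrm i\theta}Z_i)$, whose value at $0$ is $R_n$. The event $\{R_n\le t\}$ says that $\cP_n$ lies in a half-plane. The next theorem allows any closed convex set and has a polynomially small error for every $q$. Write $\Lambda(t)=\mu\{\Re z>t\}$.

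\begin{thm}\label{T2}
With $\cC$ ranging over all closed convex subsets of $\mathbb C$,
\[
\sup_{t\in\mathbb R}\bigl|\PP(R_n\le t)-e^{-\Lambda(t)}\bigr|
\asymp\sup_{\cC}\bigl|\PP(\cP_n\subset\cC)-e^{-\mu(\DD\setminus\cC)}\bigr|\asymp r_2 .
\]
\end{thm}

Our main result concerns the entire law of $\cP_n$. Let $\widetilde Z_1,\dots,\widetilde Z_n$ be independent with law $\mu/n$, and let $\widetilde\cP_n$ be their convex hull. We write $\dTV$ for the total variation distance between two laws and $H$ for the Hellinger distance, $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2/2\le\dTV\le H$ and that $H^2$ is at most the relative entropy.

\begin{thm}\label{T3}
We have
\[
r_3\lesssim H^2(\cP_n,\widetilde\cP_n)\lesssim r_3(\log n)^3 .
\]
In particular:
\begin{itemize}
\item if $q\ge2$, then $\dTV(\cP_n,\widetilde\cP_n)\lesssim n^{-1/10}(\log n)^{3/2}$;
\item if $q=1$, then $\dTV(\cP_n,\widetilde\cP_n)\gtrsim1$.
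\end{itemize}
\end{thm}

\begin{cor}\label{Gin}
Let $\cP_n$ be the convex hull of the spectrum of an $n\times n$ complex Ginibre matrix, and let $\widetilde\cP_n$ be the convex hull of $n$ independent points with the same one-point density. Then
\[
n^{-1/4}(\log n)^{7/4}\lesssim H^2(\cP_n,\widetilde\cP_n)\lesssim n^{-1/4}(\log n)^{19/4}.
\]
\end{cor}

\begin{rmk}
Theorem \ref{T1} contains the main theorem of \cite{MM}. It makes the pointwise bounds given there uniform in $x$ and $q$, and shows that their orders are optimal for this normalization. For $1\ll q\ll\log n$ we have $r_1=o(1/\ell_n)$, so $G_q$ is a strictly better approximation than the Gumbel limit.
\end{rmk}

\begin{rmk}
For $q\ge2$, Theorem \ref{T3} applies jointly to all functionals of the hull, such as the extreme eigenvalues in all directions, the spectral radius, the area, the perimeter and the number of vertices. It reduces their limit laws to questions about polygons spanned by independent rotationally symmetric points, a subject going back to \cite{RS,Carnal}. For $q=1$ the reduction fails, although Theorem \ref{T2} still holds with error $n^{-1/3}$. We are not aware of earlier results on the law of $\cP_n$, even in the Ginibre case.
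\end{rmk}

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $q$. We always assume that $n$ is large.

Section 2 sets up the argument and estimates the kernel for all $q$ simultaneously. Section 3 proves Theorems \ref{T2} and \ref{T1}. Section 4 proves an entropy inequality for convex hulls and deduces Theorem \ref{T3} and Corollary \ref{Gin}.

\section{Reduction to a radial tail and preliminary estimates}

\subsection{Reduction to a radial tail}
For a Borel set $A\subset\DD$, put $M_A=\int_A\Phi\Phi^*\,d^2z$. Then $0\le M_A\le\I$, and
\[
\PP(A\text{ contains no eigenvalue})=\det(\I-M_A),
\]
\[
\Tr M_A=\mu(A),\qquad \Tr M_A^2=\iint_{A\times A}|K(z,w)|^2\,d^2z\,d^2w .
\]
For $0<t<1$ we use the disk, the annulus and the caps
\[
D_t=\{|z|\le t\},\qquad E_t=\DD\setminus D_t,\qquad
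A_t(\theta)=\{z\in\DD:\Re(e^{-\mathrm i\theta}z)>t\}.
\]
In the variable $v=|z|^2$, the measure $|\phi_j|^2d^2z$ has the $\operatorname{Beta}(j+1,q)$ density
\[
f_j(v)=q\binom{q+j}{j}(1-v)^{q-1}v^j .
\]
As in Kostlan's argument \cite{Kostlan}, $M_{E_t}$ is diagonal, with entries $\int_{t^2}^1f_j$. These increase with $j$, because $f_{j+1}/f_j$ is increasing in $v$. Hence
\[
\|M_{E_t}\|=p(t):=\int_{t^2}^1f_{n-1}(v)\,dv .
\]

\begin{lem}\label{gap}
Let $A,B\subset\DD$ be Borel sets.
\begin{enumerate}
\item[(i)] $\det(\I-M_A)\le\exp\{-\mu(A)-\frac12\Tr M_A^2\}$.
\item[(ii)] If $A\subset E_t$, then $\|M_A\|\le p(t)$ and
\[
0\le e^{-\mu(A)}-\det(\I-M_A)\le2p(t)\mu(A)e^{-\mu(A)}.
\]
\item[(iii)] If $A\cap B=\varnothing$, then $\det(\I-M_{A\cup B})\le\det(\I-M_A)\det(\I-M_B)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $a_i\in[0,1]$ be the eigenvalues of $M_A$. Part (i) follows from $1-a\le e^{-a-a^2/2}$. In (ii) we have $M_A\le M_{E_t}$, so $a_i\le p(t)$. Telescoping gives
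\[
0\le\prod_ie^{-a_i}-\prod_i(1-a_i)\le\sum_i\frac{a_i^2}2\prod_{j\ne i}e^{-a_j}\le\frac e2\,p(t)\mu(A)e^{-\mu(A)}.
\]
In (iii), both sides vanish if $\I-M_A$ is singular. Otherwise the left side equals $\det(\I-M_A)\det Y$, where $Y=\I-M_B^{1/2}(\I-M_A)^{-1}M_B^{1/2}$. Since $M_B\le\I-M_A\le\I$, we have $0\le Y\le\I-M_B$.
\end{proof}

\subsection{Outline of the proof}
We call a number $\lambda\in(0,1)$ a \emph{level}, and attach to it the quantities
\begin{gather*}
\delta=1-\lambda,\qquad u=1-\frac{q\lambda}m,\qquad t=\sqrt u,\\
\sigma=\sqrt{\frac{\lambda}{m\delta}},\qquad \beta=n\sigma^2,\qquad
\varepsilon=\frac{\lambda u}{q\delta^2},\qquad \kappa=\frac{q\delta}{mu}.
\end{gather*}
From $mu=n+q\delta$ we get
\begin{equation}\label{ident}
1+\beta=\frac u\delta,\qquad
\varepsilon=\beta(1+\beta)\Bigl(\frac1q+\frac1n\Bigr),\qquad
\kappa=1-\frac n{mu}=\frac{\sigma^2}{\varepsilon}.
\end{equation}
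In particular $\sigma^2\le\varepsilon$ and $\beta/q\le\varepsilon$. Moreover,
\begin{equation}\label{mono}
\sigma\text{ and }\varepsilon\text{ increase with }\lambda,\qquad t\text{ and }\kappa\text{ decrease with }\lambda .
\end{equation}
At a given level, the \emph{height} $x$ of a point $z$ is defined by $|z|^2=u(1+\sigma^2x)$. With $\theta=\arg z$, we write
\[
\mu(dz)=\omega(x)\,dx\,\frac{d\theta}{2\pi}.
\]
The leading terms of $\omega(0)$ and $\Lambda(t)$ will be
\[
N=q\binom m{q+1}\frac{\sigma^2(1-u)^{q-1}u^{n+1}}{\delta},
\qquad T=\frac{d_q}{\pi}N\sigma,
\]
where $d_q=q^{3/2}\Gamma(q)\Gamma(3/2)/\Gamma(q+3/2)\asymp1$. Explicitly,
\begin{equation}\label{Tform}
T=\frac{m!\,(q/m)^{q+1/2}}{2\sqrt\pi\,(q+1)\Gamma(q+3/2)(n-1)!}\,\lambda^{q+1/2}u^{n+1}\delta^{-5/2}.
\end{equation}

The mass of a cap is spread over an angle of order $\sigma$, whereas the kernel decays beyond an angle of order $\kappa$. The radial profile $\omega$ differs from its model by $\varepsilon$, which produces $r_1$. Repulsion changes the gap probability of one cap by $\kappa/\sigma$, which produces $r_2$. The hull sees about $1/\sigma$ caps, and their squared contributions add up to $\kappa^2/\sigma^3$, which produces $r_3$.

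Comparing a gap probability with the exponential of a trace is the method of \cite{CESX,MM}. For the Ginibre ensemble, an error of order $n^{-1/4}$ up to logarithms is stated in \cite{Wu}. Theorem \ref{T3} needs a further idea. The hull depends on a whole annulus, and the quantity $\Tr M_{E_t}^2$ that measures the interaction there tends to infinity. We bound the relative entropy of the \emph{vertex set}, in which this large term cancels.

\subsection{Preliminary estimates for the kernel}
We first locate the relevant levels. For $L\ge1$, let $\lambda^{(L)}=F^{-1}(\log(c_{n,q}/L))$. This is continuous and increasing in $L$, and $\lambda^{(1)}=\lambda_n$.

\begin{lem}\label{level}
Uniformly for $1\le L\le(\log n)^2$, at the level $\lambda^{(L)}$,
\[
\varepsilon\lesssim\frac1{\log n},\qquad \kappa=o(1),\qquad
T=L\bigl(1+O(n^{-1/2}(\log n)^{3/2})\bigr).
\]
At the level $\lambda_n$ we have $\varepsilon\asymp r_1$, $\kappa/\sigma\asymp r_2$ and $\kappa^2/\sigma^3\asymp r_3$. Consequently, at each of the levels $\lambda^{(L)}$,
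\begin{equation}\label{atL}
N\asymp L/\sigma,\qquad \kappa/\sigma\lesssim r_2,\qquad \kappa^2/\sigma^3\lesssim r_3,\qquad \sigma\ge1/n .
\end{equation}
\end{lem}

\begin{proof}
Put $Q=mq/n\ge q$, $\gamma=Q\delta^2$ and $\psi=\lambda-1-\log\lambda=\sum_{k\ge2}\delta^k/k$. Then
\begin{equation}\label{psi}
\frac\gamma2\le Q\psi\le\frac{\gamma}{2\lambda},\qquad
\log\frac1\lambda\le\psi+1,\qquad 0\le\psi-\frac{\delta^2}2\le\delta\psi .
\end{equation}
Stirling's formula gives $c_{n,q}\asymp n^{3/2}m^{-1}q^{-3/2}$, so $c_{n,q}Q^{5/4}\asymp s_n^{1/4}$. The equation for $\lambda^{(L)}$ therefore reads
\begin{equation}\label{leveq}
Q\psi+\frac12\log\frac1\lambda+\frac54\log\gamma=\frac14\log s_n-\log L+O(1).
\end{equation}
The right side is of order $\log n$. If $\gamma\le1/4$, then $\lambda\ge1/2$ and the left side is bounded above, which is impossible. Thus $\gamma>1/4$, and \eqref{leveq} gives $\gamma\le2Q\psi\lesssim\log n$. Hence $\log\gamma=O(\log\log n)$. Using \eqref{psi} and \eqref{leveq} again, we obtain
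\[
Q\psi\asymp\log n .
\]
Let $a=q\delta/n$, so that $u=(1+a)n/m$. Since $na^2\le\gamma$, we have $\kappa\le a\lesssim(\log n/n)^{1/2}$. Also
\[
\varepsilon=\frac{(1+a)\lambda}{\gamma}\le\frac{1+a}{2Q\psi}\lesssim\frac1{\log n}.
\]

Applying Stirling's formula to $m!/n!$ in \eqref{Tform} gives
\[
T=c_{n,q}\lambda^{q+1/2}\delta^{-5/2}(1+a)^{n+1}(1+O(1/n)),
\]
while $L=c_{n,q}\lambda^{1/2}\delta^{-5/2}e^{-Q\psi}$. Since $Q=q+q^2/n$ and $q\psi+q\log\lambda=-na$,
\[
\log\frac TL=\Bigl[(n+1)\log(1+a)-na+\frac{na^2}2\Bigr]+\frac{q^2}n\Bigl(\psi-\frac{\delta^2}2\Bigr)+O(1/n).
\]
The bracket is $O(a+na^3)$, and the next term lies in $[0,aQ\psi]$. Both are $O(a\log n)$, which proves the estimate for $T$.

Now take $L=1$. If $q\ge\log n$, then $\psi\lesssim1$. By \eqref{psi}, $\lambda\asymp1\asymp\vartheta_n$ and $\gamma\asymp\log n$. If $q<\log n$, then $Q\sim q$ and $\psi\gtrsim1$, so $\delta\asymp1$ and $\gamma\asymp q$. In this case $(Q-q)\psi=o(1)$, and \eqref{leveq} becomes
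\[
\Bigl(q+\frac12\Bigr)\log\frac1\lambda=\frac12\log n+O(q).
\]
In both cases $\lambda\asymp\vartheta_n$ and $\gamma\asymp\ell_n$, so $\varepsilon\asymp r_1$. As $m\delta=(\gamma s_n)^{1/2}$, we get $\sigma\asymp\vartheta_n^{1/2}(\ell_ns_n)^{-1/4}=r_1r_2$. Therefore $\kappa/\sigma=\sigma/\varepsilon\asymp r_2$ and $\kappa^2/\sigma^3=\sigma/\varepsilon^2\asymp r_3$. Finally, \eqref{atL} follows from $T\asymp N\sigma$, \eqref{mono} and \eqref{rates}.
\end{proof}

The next two lemmas hold at every level with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Put $x_*=\frac14\log(1/\varepsilon)$. We may assume that $\varepsilon\le1/4$ and $\varepsilon x_*\le1/2$.

\begin{lem}\label{intensity}
Suppose that $\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] $\omega(x)\lesssim Ne^{-x}$ for $x\ge0$, and $\omega(x)\asymp N$ for $0\le x\le1/2$.
\item[(ii)] For $y\ge-x_*$,
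\[
\Lambda\bigl(t\sqrt{1+\sigma^2y}\bigr)=T\bigl[W_q(y)+O(\varepsilon(1+y^2)e^{-y})\bigr].
\]
In particular $\Lambda(t)=T(1+O(\varepsilon))$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu=\sum_{j<n}f_j$. Then $\omega(x)=u\sigma^2\nu(v)$ for $v=u(1+\sigma^2x)<1$. The relation between the negative binomial and binomial laws gives
\[
\nu(v)=\frac q{(1-v)^2}\,\PP\bigl(\operatorname{Bin}(m,1-v)\ge q+1\bigr).
\]
Factoring out the first binomial term, we find
\begin{equation}\label{nu}
\nu(v)=q\binom m{q+1}(1-v)^{q-1}v^{n-1}S(v)=\frac m{q+1}f_{n-1}(v)S(v),
\end{equation}
where
\[
S(v)=\sum_{k\ge0}\Bigl(\frac{n(1-v)}{qv}\Bigr)^k\prod_{i=1}^k\frac{(1-i/n)_+}{1+(i+1)/q}.
\]

Let $x\ge-x_*$ and $v<1$. Mark with a prime the quantities attached to $\lambda'=m(1-v)/q$. A direct computation gives
\begin{equation}\label{shift}
\lambda'=\lambda\Bigl(1-\frac{(1+\beta)x}q\Bigr),\qquad
\delta'=\delta(1+\varepsilon x),\qquad u'=v=u\Bigl(1+\frac{\beta x}n\Bigr).
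\end{equation}
In particular $\lambda'$ is a level. For $x\ge0$ we have $\varepsilon'\le\varepsilon$ by \eqref{mono}. For $-x_*\le x<0$, \eqref{shift} and $(1+\beta)/q\le2$ give $\varepsilon'\le4\varepsilon(1+2|x|)$.

In the series $S(v)$, the ratio $n(1-v)/(qv)$ equals $\varrho=\beta'/(1+\beta')$, and the product lies between $1-k(k+1)(1/q+1/n)$ and $1$. Since $\sum_k\varrho^k=1+\beta'$ and $\sum_kk(k+1)\varrho^k=2\beta'(1+\beta')^2$, the identities \eqref{ident} yield
\begin{equation}\label{S}
(1-2\varepsilon')\frac v{\delta'}\le S(v)\le\frac v{\delta'} .
\end{equation}
For $0\le b\le\beta$, define
\[
g_b(x)=\Bigl(1-\frac{(1+b)x}q\Bigr)^{q-1}\Bigl(1+\frac{bx}n\Bigr)^n\mathbf 1_{\{(1+b)x<q\}} .
\]
By \eqref{nu}--\eqref{S},
\begin{equation}\label{om1}
\omega(x)=Ng_\beta(x)\bigl(1+O(\varepsilon(1+|x|))\bigr)\qquad(x\ge-x_*),
\end{equation}
and $\omega(x)\le Ng_\beta(x)$ for $x\ge0$.

We now compare $g_\beta$ with $g_0$. Let $k\in\{1,2\}$, $q\ge k$ and $-x_*\le x<q/(1+b)$. From $1+c\le e^c$ and $\sigma^2x_*\le1/2$ we get
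\begin{equation}\label{expb}
\Bigl(1-\frac{(1+b)x}q\Bigr)^{q-k}\Bigl(1+\frac{bx}n\Bigr)^{n+1-k}
\le e^{-x+k(1+b)x/q-(k-1)bx/n}\lesssim e^{-x}.
\end{equation}
In particular $g_b(x)\lesssim e^{-x}$, which gives the first claim of (i). If $q\ge2$, then $g_b(x)$ is absolutely continuous in $b$. Where it is positive, $\partial_bg_b(x)$ equals
\[
x\Bigl(1-\frac{(1+b)x}q\Bigr)^{q-2}\Bigl(1+\frac{bx}n\Bigr)^{n-1}
\Bigl[\frac1q-\frac{(1+b)x}q-\frac{(q-1)bx}{qn}\Bigr].
\]
By \eqref{ident}, the bracket is at most $(1+|x|)\varepsilon/\beta$ in absolute value. Integrating over $b$ and using \eqref{expb}, we obtain
\[
|g_\beta(x)-g_0(x)|\lesssim\varepsilon(1+x^2)e^{-x}.
\]
If $q=1$, then $\beta\le\varepsilon$, and the same bound is immediate outside the interval $J=[1/(1+\beta),1]$, whose length is at most $\varepsilon$. Put $J=\varnothing$ if $q\ge2$. Together with \eqref{om1}, this shows that for all $q$ and $x\ge-x_*$,
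\begin{equation}\label{om2}
|\omega(x)-Ng_0(x)|\lesssim N\bigl(\varepsilon(1+x^2)e^{-x}+\mathbf 1_J(x)\bigr).
\end{equation}
Since $1/2\le g_0\le1$ on $[0,1/2]$, part (i) follows.

The circle of height $x>y$ meets the half-plane $\{\Re z>t\sqrt{1+\sigma^2y}\}$ in an arc of half-angle
\begin{equation}\label{angle}
\alpha(x,y)=\arctan\Bigl(\sigma\sqrt{\frac{x-y}{1+\sigma^2y}}\Bigr).
\end{equation}
For $y\ge-x_*$ this is at most $2\sigma\sqrt{x-y}$, and it equals $\sigma\sqrt{x-y}\,(1+O(\varepsilon(|x|+|y|)))$. By \eqref{om2}, the mass of the half-plane is
\[
\frac1\pi\int_y^\infty\omega(x)\alpha(x,y)\,dx
=\frac{N\sigma}\pi\Bigl[\int_y^\infty g_0(x)\sqrt{x-y}\,dx+O(\varepsilon(1+y^2)e^{-y})\Bigr].
\]
The last integral is a beta integral, equal to $d_qW_q(y)$. This proves (ii).
\end{proof}

Since $\arctan(\sigma/2)>\sigma/4$, formula \eqref{angle} also shows that
\begin{equation}\label{box}
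\{z:\ 1/4\le x\le1/2,\ |\arg z-\theta|\le\sigma/4\}\subset A_t(\theta).
\end{equation}
We turn to the normalized kernel
\[
\Theta(z,w)=\frac{|K(z,w)|^2}{\rho(z)\rho(w)}\in[0,1].
\]

\begin{lem}\label{kernel}
Suppose that $\varepsilon\le\varepsilon_0$. Let $z,w\in E_t$ have heights $x\ge y$, and let $\tau\in[0,\pi]$ be the angle between them.
\begin{enumerate}
\item[(i)] $p(t)\lesssim\kappa N$.
\item[(ii)] $\Theta(z,w)\lesssim(1+x)^2\min\{1,\kappa^2/\tau^2\}$.
\item[(iii)] For an absolute constant $c>0$, we have $\Theta(z,w)\gtrsim1$ whenever $x\le1/2$ and $\tau\le c\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
For $v=u(1+\sigma^2x)\in[u,1)$, consider the probability weights $h_k(v)=f_{n-1-k}(v)/\nu(v)$, $0\le k<n$. By \eqref{nu}--\eqref{S},
\[
h_0(v)=\frac{q+1}{mS(v)}\asymp\frac{q\delta'}{mv}=\kappa\,\frac{1+\varepsilon x}{1+\sigma^2x}.
\]
Thus $\kappa\lesssim h_0(v)\lesssim\kappa(1+x)$. Since $p(t)=\int_{x>0}h_0(v)\omega(x)\,dx$, part (i) follows from Lemma \ref{intensity}(i).

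With $j=n-1-k$, we have
\begin{equation}\label{ratio}
\frac{h_{k+1}(v)}{h_k(v)}=\frac j{(j+q)v}\le\frac n{mu}=1-\kappa .
\end{equation}
Put $a_k=(h_k(|z|^2)h_k(|w|^2))^{1/2}$, so that $\Theta(z,w)=|\sum_ka_ke^{\mathrm ik\tau}|^2$. By \eqref{ratio}, $a_{k+1}\le(1-\kappa)a_k$. Summation by parts bounds the sum by $a_0/\sin(\tau/2)\lesssim\kappa(1+x)/\tau$, which gives (ii).

Since $|w|\le|z|$, the identity in \eqref{ratio} gives $a_k/a_0\ge h_k(|z|^2)/h_0(|z|^2)$. If $x\le1/2$, it follows that
\[
\sum_ka_k\ge\frac{a_0}{h_0(|z|^2)}\gtrsim1,\qquad \sum_kka_k\le\frac{a_0}{\kappa^2}\lesssim\frac1\kappa .
\]
Now (iii) follows from $|\sum_ka_ke^{\mathrm ik\tau}|\ge\sum_ka_k-\tau\sum_kka_k$.
\end{proof}

\section{The case of a fixed convex set}

We begin with a lower bound for the effect of repulsion inside one cap.

\begin{lem}\label{HS}
We have $\Lambda(t_n)=1+o(1)$ and $e^{-\Lambda(t_n)}-\PP(R_n\le t_n)\gtrsim r_2$.
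\end{lem}

\begin{proof}
Work at the level $\lambda_n$. The first claim follows from Lemmas \ref{level} and \ref{intensity}(ii). Let $A=A_{t_n}(0)$. In the integral $\Tr M_A^2=\iint_{A\times A}\Theta\,d\mu\,d\mu$, keep only the pairs that lie in the set \eqref{box} and make an angle at most $c\kappa$. Since $\kappa=o(\sigma)$, Lemmas \ref{intensity}(i) and \ref{kernel}(iii) give
\[
\Tr M_A^2\gtrsim N^2\sigma\kappa\asymp\kappa/\sigma\asymp r_2 .
\]
The second claim now follows from Lemma \ref{gap}(i).
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
By Lemma \ref{HS}, it suffices to bound the supremum over $\cC$ from above. Put $A=\DD\setminus\cC$, and let $t_*$ be the radius attached to $\lambda^{(L)}$ with $L=(\log n)^2$.

If $D_{t_*}\not\subset\cC$, a separating line shows that $A$ contains a cap $A_{t_*}(\theta)$. Then both $\PP(\cP_n\subset\cC)$ and $e^{-\mu(A)}$ are at most $e^{-\Lambda(t_*)}\le e^{-(\log n)^2/2}\lesssim r_2$.

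Otherwise, we may assume $A\ne\varnothing$. Let $t\in[t_*,1)$ be the largest radius with $D_t\subset\cC$. A supporting line at a point where $D_t$ touches $\partial\cC$ gives $A_t(\theta)\subset A\subset E_t$ for some $\theta$. If $t\ge t_n$, then $p(t)\le p(t_n)\lesssim r_2$ by Lemma \ref{kernel}(i) and \eqref{atL}. If $t<t_n$, then $t$ is attached to a level $\lambda^{(L)}$ with $1\le L\le(\log n)^2$, and in the same way
\[
p(t)\lesssim Lr_2\asymp\Lambda(t)r_2\le\mu(A)r_2 .
\]
In both cases, Lemma \ref{gap}(ii) gives
\[
\bigl|\PP(\cP_n\subset\cC)-e^{-\mu(A)}\bigr|\lesssim r_2(1+\mu(A))\mu(A)e^{-\mu(A)}\lesssim r_2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T1}}
Work at the level $\lambda_n$, where $\varepsilon\asymp r_1$ and $T=1+o(\varepsilon)$. The event $\{X_n\le x\}$ equals $\{R_n\le t(x)\}$, where $t(x)=t_n(1+\sigma^2x/2)$.

\emph{Upper bounds.}
Let $x\ge-x_*$. Then $t(x)=t_n\sqrt{1+\sigma^2y}$ with $y=x+\sigma^2x^2/4\ge x$. We have $|W_q'(x)|\lesssim e^{-x}$ and $W_q(x)\lesssim(1+|x|)e^{-x}$ on $\mathbb R$, and the function $(1+x^2)e^{-x}$ is nonincreasing. Lemma \ref{intensity}(ii) therefore gives
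\[
\Lambda(t(x))=W_q(x)+O(\varepsilon(1+x^2)e^{-x}).
\]
The error term is bounded for $x\ge-x_*$. For $x<0$ we have $W_q(x)\ge(|x|/2)^{3/2}$. This is clear if $q=1$, and it follows from $(1+|x|/q)^q\ge(1+|x|/2)^2$ if $q\ge2$. Hence
\[
|e^{-\Lambda(t(x))}-G_q(x)|\lesssim\varepsilon(1+x^2)e^{-x-W_q(x)}\lesssim\varepsilon\qquad(x\ge-x_*).
\]
For $x<-x_*$, monotonicity shows that both terms on the left are $O(\exp\{-(x_*/2)^{3/2}\})=O(\varepsilon)$. Since $r_2\lesssim r_1$, Theorem \ref{T2} gives the first upper bound.

The second follows because $r_1\le1/\ell_n$ and $\sup_x|G_q(x)-e^{-e^{-x}}|\lesssim1/q$. The latter bound is trivial for bounded $q$. For large $q$, use $W_q(x)=e^{-x}(1+O((1+x^2)/q))$ when $|x|\le q^{1/4}$, and monotonicity otherwise.

\emph{Lower bounds.}
Let $k_0\ge1$ be a constant to be chosen, and take
\[
x=\frac{qk_0}{q+k_0}\in[1/2,k_0].
\]
Then $x/(q-x)=k_0/q$, $k_0-x=k_0x/q$ and $e^{-3k_0/2}\le W_q(x)\le1$. For large $n$ we have $\beta k_0/q\le\varepsilon k_0\le1/2$, so \eqref{shift} defines a level $\lambda'<\lambda_n$. By \eqref{Tform},
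\[
\frac{T'}T=W_q(x)\Bigl(1-\frac{\beta k_0}q\Bigr)^{q+1/2}\Bigl(1+\frac{\beta x}n\Bigr)^{n+1}(1+\varepsilon x)^{-5/2}.
\]
For $0\le c\le1/2$ we have $\log(1-c)\le-c-c^2/2$ and $\log(1+c)\le c-c^2/3$. Thus
\[
\log\frac{T'}{TW_q(x)}\le-\Bigl(\frac{\beta k_0x}q+\frac{\beta^2k_0^2}{2q}+\frac{\beta^2x^2}{3n}\Bigr)+\sigma^2k_0 .
\]
By \eqref{ident}, $\varepsilon-\sigma^2=\beta/q+\beta^2/q+\beta^2/n$. The expression in parentheses is at least $k_0(\varepsilon-\sigma^2)/12$. To see this, use $x\ge k_0/2$ if $q\ge k_0$, and use $x\ge1/2$ and $\beta^2/n\le\beta^2/q$ if $q<k_0\le n$. As $\sigma^2=\kappa\varepsilon=o(\varepsilon)$, we obtain, for large $n$,
\[
T'\le TW_q(x)e^{-k_0\varepsilon/13}.
\]

We have $t(x)\ge t'$ and $\varepsilon'\le\varepsilon$, so Lemma \ref{intensity}(ii) at the level $\lambda'$ gives $\Lambda(t(x))\le T'(1+O(\varepsilon))$. For $A=A_{t(x)}(0)$, the eigenvalues of $M_A$ are at most $p(t_n)\lesssim r_2\lesssim\varepsilon$. Therefore
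\[
-\log\PP(X_n\le x)\le\frac{\Lambda(t(x))}{1-p(t_n)}\le W_q(x)e^{(C-k_0/13)\varepsilon},
\]
where $C$ does not depend on $k_0$. Choose $k_0=13(C+1)$. Since $W_q(x)\le e^{-x-x/(2q)}$,
\[
-\log\PP(X_n\le x)\le W_q(x)e^{-\varepsilon}\le e^{-x}e^{-\varepsilon-1/(4q)}.
\]
Both $W_q(x)$ and $e^{-x}$ are of order one. Hence
\[
\PP(X_n\le x)-G_q(x)\gtrsim r_1,\qquad
\PP(X_n\le x)-e^{-e^{-x}}\gtrsim r_1+\frac1q\gtrsim\frac1{\ell_n}.
\]
This proves the theorem. \qed

\section{The case of the whole convex hull}

Fix $t\in(0,1)$ with $p=p(t)\le1/2$, and write $E=E_t$. For a finite set $\zeta\subset E$, define
\[
[\zeta]=\conv(\zeta\cup D_t),\qquad \Omega(\zeta)=E\setminus[\zeta],\qquad
V(\zeta)=\{z\in\zeta:z\notin[\zeta\setminus\{z\}]\}.
\]
The set $V(\zeta)$ consists of the extreme points of $[\zeta]$ outside $D_t$. Hence $[V(\zeta)]=[\zeta]$. Moreover, if $V(\eta)=\eta$, then
\begin{equation}\label{stop}
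V(\zeta)=\eta\quad\Longleftrightarrow\quad\eta\subset\zeta\subset[\eta].
\end{equation}
Let $\xi$ be the set of eigenvalues in $E$, and let $\Pi$ be a Poisson process on $E$ with mean measure $\mu$. Two points can both be vertices only if they form a pair in
\[
\mathcal B=\{(z,w)\in E^2:\ z\notin[\{w\}],\ w\notin[\{z\}]\}.
\]

The next lemma is the main step. It uses the formula for Janossy densities (see \cite{BS}) and the bound of Georgii and Yoo \cite{GY} on the conditional intensity; we rederive both in the form needed. Property \eqref{stop} is standard in the theory of Poisson hulls \cite{LM}. Other Poisson approximations for determinantal processes appear in \cite{DV,Otto}.

\begin{lem}\label{entropy}
The relative entropy $\mathcal H$ of the law of $V(\xi)$ with respect to the law of $V(\Pi)$ satisfies
\[
\mathcal H\le3p^2\mu(E)+2\iint_{\mathcal B}\Theta\,d\mu\,d\mu .
\]
\end{lem}

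\begin{proof}
For $A\subset E$ and $\eta=\{z_1,\dots,z_k\}\subset E$, put
\[
j_A(\eta)=\det(\I-M_A)\det\bigl[\Phi(z_a)^*(\I-M_A)^{-1}\Phi(z_b)\bigr]_{a,b\le k}.
\]
This vanishes for $k>n$. The components of $(\I-M_A)^{-1/2}\Phi$ are orthonormal on $\DD\setminus A$. Integrating out the variables one at a time, as for any projection kernel, we get for $k\le n$
\[
\frac1{(n-k)!}\int_{(\DD\setminus A)^{n-k}}\bigl|\det(\Phi(z_1),\dots,\Phi(z_n))\bigr|^2\,d^2z_{k+1}\cdots d^2z_n=j_A(\eta).
\]
We take densities with respect to the measure $\sum_k\frac1{k!}d^2z_1\cdots d^2z_k$ on finite subsets of $E$. By \eqref{den}, $\xi$ has density $j_E$. By \eqref{stop}, the densities of $V(\xi)$ and $V(\Pi)$ are supported on $\{\eta:V(\eta)=\eta\}$, where they equal
\[
j_{\Omega(\eta)}(\eta)\qquad\text{and}\qquad e^{-\mu(\Omega(\eta))}\prod_{z\in\eta}\rho(z),
\]
respectively.

Write $\Omega=\Omega(\eta)$. We have $(\I-M_\Omega)^{-1}\le\I+M_\Omega/(1-p)$ and
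\[
\Phi(z)^*M_\Omega\Phi(z)=\rho(z)\int_\Omega\Theta(z,w)\,\mu(dw).
\]
By Hadamard's inequality and Lemma \ref{gap}(i), the logarithm of the ratio of the two densities is at most
\[
-\frac12\Tr M_\Omega^2+\frac1{1-p}\sum_{z\in\eta}\int_\Omega\Theta(z,w)\,\mu(dw).
\]
Since $\Omega(V(\xi))=\Omega(\xi)$, taking expectations gives
\begin{equation}\label{ent1}
\mathcal H\le-\frac12\EE\Tr M_{\Omega(\xi)}^2+\frac{\Sigma}{1-p},
\qquad \Sigma=\EE\sum_{z\in V(\xi)}\int_{\Omega(\xi)}\Theta(z,w)\,\mu(dw).
\end{equation}

We now show that the first term absorbs most of $\Sigma$. Fischer's inequality gives $j_E(\eta\cup\{z\})\le j_E(\eta)\rho(z)/(1-p)$. Hence, for every measurable $\Xi\ge0$,
\begin{equation}\label{pap}
\EE\sum_{z\in\xi}\Xi(z,\xi\setminus\{z\})\le\frac1{1-p}\int_E\EE\,\Xi(z,\xi)\,\mu(dz).
\end{equation}
Let $\chi_\zeta(z,w)$ be the indicator of $\{z\notin[\zeta],\ w\notin[\zeta\cup\{z\}]\}$, and take
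\[
\Xi(z,\zeta)=\int_E\chi_\zeta(z,w)\Theta(z,w)\,\mu(dw).
\]
The left side of \eqref{pap} is then $\Sigma$. If at least one of $\chi_\zeta(z,w)$ and $\chi_\zeta(w,z)$ equals one, then $z,w\in\Omega(\zeta)$. If both equal one, then also $(z,w)\in\mathcal B$. Thus
\[
\chi_\zeta(z,w)+\chi_\zeta(w,z)\le\mathbf 1_{\Omega(\zeta)\times\Omega(\zeta)}(z,w)+\mathbf 1_{\mathcal B}(z,w).
\]
Since $\Theta$ is symmetric, \eqref{pap} yields
\[
\Sigma\le\frac1{2(1-p)}\Bigl(\EE\Tr M_{\Omega(\xi)}^2+\iint_{\mathcal B}\Theta\,d\mu\,d\mu\Bigr).
\]
Substituting in \eqref{ent1}, we arrive at
\[
\mathcal H\le\frac{(1-p)^{-2}-1}2\,\EE\Tr M_{\Omega(\xi)}^2+\frac1{2(1-p)^2}\iint_{\mathcal B}\Theta\,d\mu\,d\mu .
\]
To finish, note that $(1-p)^{-2}-1\le6p$ for $p\le1/2$, and that $\Tr M_{\Omega(\xi)}^2\le p\mu(E)$.
\end{proof}

Two vertices at a small angle must have nearly the same height. This makes the integral over $\mathcal B$ small.

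\begin{lem}\label{pairs}
At a level with $\varepsilon\le\varepsilon_0$ and $\kappa\le\sigma$,
\[
\iint_{\mathcal B}\Theta\,d\mu\,d\mu\lesssim\frac{N^2\kappa^2}\sigma\Bigl(1+\log\frac\sigma\kappa\Bigr).
\]
\end{lem}

\begin{proof}
By symmetry, it suffices to consider pairs $(z,w)\in\mathcal B$ with heights $x\ge y>0$. Let $\tau$ be the angle between them, and put $\alpha=\arccos(t/|z|)$, so that $\tan\alpha=\sigma\sqrt x$.

The set $[\{z\}]$ contains the two triangles spanned by $0$, $z$ and a point where a tangent from $z$ touches $D_t$. If $\tau\le\alpha$, the ray through $w$ leaves these triangles at distance $t/\cos(\alpha-\tau)$ from the origin. If $\tau>\alpha$, we simply use $|w|>t$. In both cases $|w|>t/\cos((\alpha-\tau)_+)$. Therefore
\[
\frac{\sigma^2(x-y)}{2(1+\sigma^2x)}\le\log\frac{|z|}{|w|}\le\int_{(\alpha-\tau)_+}^\alpha\tan s\,ds\le\tau\sigma\sqrt x .
\]
Together with $x-y\le x$, this gives
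\[
0\le x-y\le2(1+x)^{3/2}\min\{1,\tau/\sigma\}.
\]
We integrate first over $y$, using Lemmas \ref{intensity}(i) and \ref{kernel}(ii):
\[
\iint_{\mathcal B}\Theta\,d\mu\,d\mu\lesssim N^2\int_0^\infty(1+x)^{7/2}e^{-x}\,dx\int_0^\pi\min\Bigl\{1,\frac\tau\sigma\Bigr\}\min\Bigl\{1,\frac{\kappa^2}{\tau^2}\Bigr\}\,d\tau .
\]
Splitting the last integral at $\kappa$ and $\sigma$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{T3}: the upper bound}
Work at the level $\lambda^{(L)}$ with $L=L_0\log n$, where the absolute constant $L_0$ is chosen below. By \eqref{atL} and Lemmas \ref{intensity}(i) and \ref{kernel}(i),
\[
\mu(E)\lesssim L/\sigma,\qquad p\lesssim L\kappa/\sigma\lesssim Lr_2=o(1).
\]
Also $1\le\sigma/\kappa=\varepsilon/\sigma\le n$. Since $[\zeta]$ is a function of $V(\zeta)$, Lemmas \ref{entropy} and \ref{pairs} give
\begin{equation}\label{up1}
H^2([\xi],[\Pi])\le\mathcal H\lesssim(L^3+L^2\log n)\frac{\kappa^2}{\sigma^3}\lesssim r_3(\log n)^3 .
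\end{equation}

Next let $\widetilde\xi=\{\widetilde Z_1,\dots,\widetilde Z_n\}\cap E$. Given their cardinalities, $\widetilde\xi$ and $\Pi$ consist of independent points with the same law. By \cite{BH}, $\dTV(\operatorname{Bin}(n,a),\operatorname{Poi}(na))\le a$ for $0\le a\le1$. Taking $a=\mu(E)/n\le p$, we get
\begin{equation}\label{up2}
H^2([\widetilde\xi],[\Pi])\le2p\lesssim r_3\log n .
\end{equation}

It remains to remove the disk $D_t$. If $D_t\subset\cP_n$, then $\cP_n=[\xi]$. Otherwise some cap $A_t(\theta)$ contains no eigenvalue. Cut the ring $\{1/4\le x\le1/2\}$ into $\lceil8\pi/\sigma\rceil=O(n)$ congruent sectors. By \eqref{box}, every cap $A_t(\theta)$ contains one of them. By Lemma \ref{intensity}(i) and \eqref{atL}, each sector has mass at least $c_0L$, where $c_0>0$ is absolute and independent of $L_0$. A given sector is therefore empty with probability at most $e^{-c_0L}$, both for the eigenvalues and for the independent points. With $L_0=3/c_0$, a union bound gives
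\begin{equation}\label{up3}
H^2(\cP_n,[\xi])+H^2(\widetilde\cP_n,[\widetilde\xi])\lesssim n^{-2}\lesssim r_3 .
\end{equation}
The upper bound follows from \eqref{up1}--\eqref{up3} and the triangle inequality for $H$. \qed

\subsection{Proof of Theorem \ref{T3}: the lower bound}
Work at the level $\lambda_n$, so that $t=t_n$. For a polygon $\cP\subset\DD$, let $\Psi(\cP)$ be the proportion of directions $\theta\in[0,2\pi)$ for which $\cP\cap A_t(\theta)=\varnothing$. By rotation invariance,
\[
\Delta:=\EE\Psi(\widetilde\cP_n)-\EE\Psi(\cP_n)=\Bigl(1-\frac{\Lambda(t)}n\Bigr)^n-\PP(R_n\le t).
\]
The first term is $e^{-\Lambda(t)}+O(1/n)$. Since $r_2\gtrsim n^{-1/2}$, Lemma \ref{HS} gives $\Delta\gtrsim r_2$.

In either model, let $\mathcal V(A)$ be the probability that $A$ contains no point. For disjoint sets, $\mathcal V(A\cup B)\le\mathcal V(A)\mathcal V(B)$. This is Lemma \ref{gap}(iii) for the eigenvalues, and it follows from $1-a-b\le(1-a)(1-b)$ for the independent points. For arbitrary sets we deduce
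\[
\mathcal V(A\cup B)\le\mathcal V(A)\mathcal V(B\setminus A)\le\mathcal V(A)\mathcal V(B)+\mu(A\cap B).
\]
Hence, in both models, \eqref{angle} and Lemma \ref{intensity}(i) give
\[
\Var\Psi\le\int_0^{2\pi}\mu\bigl(A_t(0)\cap A_t(\theta)\bigr)\frac{d\theta}{2\pi}
=\int_0^\infty\omega(x)\frac{\alpha(x,0)^2}{\pi^2}\,dx\lesssim N\sigma^2\asymp\sigma .
\]

Let $P$ and $\widetilde P$ be the laws of $\cP_n$ and $\widetilde\cP_n$, and let $\bar\Psi$ be the average of the two means of $\Psi$. Then
\[
\Delta=\int(\Psi-\bar\Psi)\bigl(\sqrt{d\widetilde P}+\sqrt{dP}\bigr)\bigl(\sqrt{d\widetilde P}-\sqrt{dP}\bigr).
\]
By the Cauchy--Schwarz inequality,
\[
\Delta^2\le H^2(\cP_n,\widetilde\cP_n)\bigl(2\Var\Psi(\cP_n)+2\Var\Psi(\widetilde\cP_n)+\Delta^2\bigr).
\]
Since $r_2^2/\sigma\asymp\kappa^2/\sigma^3\asymp r_3\lesssim1$, we conclude that
\[
H^2(\cP_n,\widetilde\cP_n)\gtrsim\min\{1,\Delta^2/\sigma\}\gtrsim r_3 .
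\]
The two assertions about $\dTV$ follow from \eqref{rates} and $H^2/2\le\dTV\le H$. \qed

\subsection{Proof of Corollary \ref{Gin}}
Fix $n\ge n_0$ and let $q\to\infty$. For each $j$ and $z$,
\[
q^{-1/2}\phi_j(z/\sqrt q)\longrightarrow(\pi j!)^{-1/2}z^je^{-|z|^2/2}.
\]
Thus the joint density and the one-point density of $\sqrt q\,(Z_1,\dots,Z_n)$ converge pointwise to those of the Ginibre ensemble with entries of variance one. By Scheff\'e's lemma they converge in total variation, and so do the laws of $\sqrt q\,\cP_n$ and $\sqrt q\,\widetilde\cP_n$. A common dilation leaves $H$ unchanged, and $r_3\to n^{-1/4}(\log n)^{7/4}$. Since the constants in Theorem \ref{T3} do not depend on $q$, both bounds pass to the limit. \qed

\begin{rmk}[The threshold and the remaining gap]
For fixed $q$, repulsion shifts the mean of $\Psi$ by an amount of order $n^{-q/(2q+1)}$, while our bound for its standard deviation is $\sqrt\sigma\asymp n^{-(q+1)/(4q+2)}$. These orders agree exactly when $q=1$, which explains the threshold. Theorem \ref{T3} determines $H^2$ only up to the factor $(\log n)^3$, and we do not know whether this factor can be removed. For $q=1$ we do not identify the limit of the total variation distance.
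\end{rmk}

\end{document}
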